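\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bbs}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\dd}{\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[Locally optimal consensus controls]{Locally optimal consensus controls on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study local minimizers of the optimal consensus control problem for the first order swarm sphere model on $\bbs^{d-1}$, with coupling strength $\kappa$, control penalty $\lambda$ and horizon $T$. Local minimizers need not be global. For all-to-all coupling, assume that $d\ge4$ and $\lambda\kappa^2<1$, or that $d=3$ and $\lambda\kappa^2<1/2$. We prove that every second order critical point of the cost steers the swarm to consensus from any initial configuration. The exact exponential rate is $(\kappa^2+1/\lambda)^{1/2}$, and the constant is independent of $d$, $T$ and the number of particles. Exponential consensus also holds on every connected undirected network with weighted degrees at most $\Delta$, if $d\ge3$ and $2\Delta\lambda\kappa^2<1$. For arbitrary $\lambda,\kappa>0$ and $d\ge2$, we characterize the networks on which all second order critical points end with disagreement $O(1/T)$. Finally, gradient descent with a small constant step converges to a second order critical point from almost every initial guess in a given ball.
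\end{abstract}

\maketitle

\section{Introduction}
Particles that align on a sphere are used to model synchronizing oscillators, the pointing directions of vehicles, and opinions. A basic example is the swarm sphere model \cite{Lo}. With zero natural frequencies and a control signal acting on each particle, its first order form reads
\begin{align}\label{model}
\begin{cases}
\displaystyle \frac{\dd}{\dd t}x_i=P_i\Big(\kappa\sum_{j=1}^Na_{ij}x_j+u_i\Big),\qquad P_i:=I-x_ix_i^\top,\\
x_i(0)=x_i^0\in\bbs^{d-1},\quad i\in[N]:=\{1,\dots,N\}.
\end{cases}
\end{align}
Here $N,d\ge2$, $\kappa>0$ is the coupling strength, and $a_{ij}=a_{ji}\ge0$ are the weights of a connected network. We fix a number $\Delta$ with $\sum_ja_{ij}\le\Delta$ for all $i$. Given $T,\lambda>0$, the cost of a control $\bu\in\cU:=L^2(0,T;\R^{dN})$ is
\begin{equation}\label{cost}
\cJ(\bu)=\int_0^T\Big(V(\bx)+\frac\lambda N\sum_{i=1}^N\|u_i\|^2\Big)\dd t,\qquad
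V(\bx):=\frac1{2N}\sum_{i,j=1}^Na_{ij}\|x_i-x_j\|^2 .
\end{equation}
In the \emph{all-to-all model}, $a_{ij}=1/N$ and $\Delta=1$. The disagreement $V$ is then the variance $\frac1N\sum_i\|x_i-\bar x\|^2$, where a bar denotes the mean over the particles.

The all-to-all problem was posed by Huang and Park \cite{HP}, following work on the Cucker--Smale model \cite{BBCK,CFPT}. Their aim was to enforce consensus, which the free dynamics does not reach from every configuration. They obtained minimizers and the Pontryagin conditions, computed controls by gradient descent, and observed that these controls accelerate consensus. Since $\cJ$ is not convex, no theorem about its global minimizers can fully explain this observation. A descent method can only be expected to find a local minimizer, and non-global ones exist (Proposition \ref{nonglobal}). In the present work we ask whether a locally optimal control can fail to produce consensus.

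We call $\bu$ \emph{stable} if it is a second order critical point, that is, $\nabla\cJ(\bu)=0$ and $\nabla^2\cJ(\bu)\ge0$. Every local minimizer is stable. Consider the all-to-all model with $d\ge4$ and $\lambda\kappa^2<1$, or with $d=3$ and $\lambda\kappa^2<1/2$. We prove that for all initial data and \emph{every} stable control,
\begin{equation}\label{main}
\sqrt{2V(\bx^0)}\,e^{-\nu t}\le\max_{i,j}\|x_i(t)-x_j(t)\|\le Ce^{-\nu t}\quad(0\le t\le T),\qquad \nu=\sqrt{\kappa^2+1/\lambda},
\end{equation}
where $C$ depends only on $\lambda$ and $\kappa$ (Theorem \ref{thmall}). The first order simulations in \cite{HP} have $d=3$, $\lambda=0.1$ and $\kappa=0.5$. There $\nu\approx3.2$, while the free dynamics contracts at rate $0.5$ near consensus. An exponential upper bound holds on every network when $d\ge3$ and $2\Delta\lambda\kappa^2<1$ (Theorem \ref{thmnet}). With no restriction on $\lambda$, $\kappa$ or $d$, all stable controls satisfy $V(\bx(T))=O(1/T)$ if and only if $V$ has no second order critical point other than consensus (Theorem \ref{thmend}). These conclusions apply to the limit of gradient descent with a small constant step, for almost every initial guess (Theorem \ref{thmgd}).

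The upper bound in \eqref{main} is a turnpike estimate. The nonlinear turnpike theorems known to us are mainly of two kinds. Those of the first kind are local and linearize the optimality system at a steady state \cite{TZ,BCST}. Those of the second kind use global optimality to compare the minimizer with a control that goes to the target; see \cite{EGPZ} and, for particle systems, \cite{GHS,HZ}. Neither method applies to an arbitrary local minimizer with large data. Indeed, locally optimal trajectories of other problems are seen to follow a wrong turnpike \cite[Appendix A.2]{Tr}. Absence of traps has been studied for costs that depend only on the final state \cite{RVR}, and existence and mean-field limits for a diffusive control problem on the sphere are obtained in \cite{JK}.

The closest earlier result is static. Markdahl, Thunberg and Gon\c calves \cite{MTG} proved that for $d\ge3$ all non-consensus equilibria of the free dynamics are linearly unstable; see also \cite{MB}. They move all particles towards one point and average over that point. The same conformal variations are classical for harmonic maps into spheres \cite{Le,SU}, and we borrow them. The difficulty here is that the control cost adds $\frac{\kappa^2}{4}|\nabla V|^2$ to the potential, and this term \emph{stabilizes} the bad equilibria. Lemma \ref{trace} bounds its effect. The resulting thresholds $2\Delta\lambda\kappa^2=1$ for general networks, and $\lambda\kappa^2=1$ for the all-to-all model with $d\ge4$, are optimal when the final state is prescribed (Proposition \ref{sharp}).

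We do not know whether \eqref{main}, where the final state is free, persists for larger $\lambda\kappa^2$. The second order model of \cite{HP} is not treated here.

\section{Swarm sphere models with locally optimal controls}\label{sec:2}
In this section we derive the second order optimality condition and apply it to the network model and to the all-to-all model.

\subsection{Optimality conditions}
We equip $(\R^d)^N$ with the inner product $(\by,\by')=\frac1N\sum_i\la y_i,y_i'\ra$ and its norm $|\cdot|$. On $(\bbs^{d-1})^N$, the symbols $\nabla$, $\nabla^2$ and $D_t$ denote the induced gradient, Hessian and covariant derivative. Let $(L\bx)_i=\sum_ja_{ij}(x_i-x_j)$ be the Laplacian of the network, and let $\mu$ be its smallest positive eigenvalue. We set
\begin{gather*}
s_{ij}=1-\la x_i,x_j\ra\in[0,2],\qquad \delta_i=\sum_ja_{ij}s_{ij},\qquad f_i=P_i\sum_ja_{ij}x_j=-(L\bx)_i+\delta_ix_i,\\
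H=\tfrac12\nabla^2V,\qquad F=|\bff|^2,\qquad U=\lambda^{-1}V+\kappa^2F .
\end{gather*}
Then $\bff=-\frac12\nabla V$, and since $0\le L\le2\Delta$,
\begin{equation}\label{VF}
V=(\bx,L\bx)=\frac1N\sum_i\delta_i\le2\Delta,\qquad F=|L\bx|^2-\frac1N\sum_i\delta_i^2\le2\Delta V .
\end{equation}
Along a trajectory we write $V(t)$ for $V(\bx(t))$, and similarly for other functions.

\begin{lemma}\label{opt}
The trajectory $\bx$ of a stable control is smooth and satisfies
\begin{gather}
D_t\dot\bx=\tfrac12\nabla U=-\lambda^{-1}\bff-\kappa^2H\bff,\label{EL}\\
\dot\bx(T)=\kappa\bff(T),\qquad |\dot\bx|^2\le U .\label{end}
\end{gather}
Moreover, for every $H^1$ tangent field $\xi$ along $\bx$ with $\xi(0)=0$,
\begin{equation}\label{Q}
Q(\xi):=\int_0^T\Big(|\dot\xi|^2-\frac1N\sum_i\|\dot x_i\|^2\|\xi_i\|^2+\frac12\nabla^2U(\xi,\xi)\Big)\dd t+\kappa(\xi,H\xi)\big|_{t=T}\ge0 .
\end{equation}
If instead $\bu$ is a local minimizer among the controls with the same final state, then \eqref{EL} holds, and \eqref{Q} holds whenever $\xi(0)=\xi(T)=0$.
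\end{lemma}
\begin{proof}
Replacing $u_i$ by $u_i+\varepsilon\la u_i,x_i\ra x_i$ does not change the trajectory. Differentiating the cost in $\varepsilon$ gives $\la u_i,x_i\ra=0$, so that $\bu=\dot\bx-\kappa\bff$. Conversely, every $H^1$ path in $(\bbs^{d-1})^N$ starting at $\bx^0$ is the trajectory of the control $\dot\bx-\kappa\bff$. As $\dot V=-2(\bff,\dot\bx)$, the cost of this control is $\lambda\cA(\bx)$, where
\begin{equation}\label{action}
\cA(\bx)=\int_0^T\big(|\dot\bx|^2+U(\bx)\big)\dd t+\kappa V(\bx(T))-\kappa V(\bx^0).
\end{equation}
The paths $x_i^\varepsilon=(x_i+\varepsilon\xi_i)/\|x_i+\varepsilon\xi_i\|$ thus give a smooth curve of controls through $\bu$. Hence the first derivative of $\cA(\bx^\varepsilon)$ at $\varepsilon=0$ vanishes and the second is nonnegative. The first fact gives \eqref{EL}, smoothness, and the boundary condition in \eqref{end}. By \eqref{EL}, $|\dot\bx|^2-U$ is constant, and its value at $T$ is $-V(T)/\lambda\le0$. The second fact gives \eqref{Q}, because $x_i^\varepsilon=x_i+\varepsilon\xi_i-\frac{\varepsilon^2}2\|\xi_i\|^2x_i+O(\varepsilon^3)$. If $\xi(T)=0$, all these variations preserve the final state, which proves the last assertion.
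\end{proof}

We record two further facts. First, the map $\bu\mapsto\bx$ is continuous into $H^1$, and $\cJ(\bu)\ge\lambda\cA(\bx)$. So a local minimizer of $\cA$ yields a local minimizer of $\cJ$. Second, with $K=\lambda^{-1}L+\kappa^2L^2$ we have $U=(\bx,K\bx)-\frac{\kappa^2}N\sum_i\delta_i^2$, so \eqref{EL} can be written as
\begin{equation}\label{ELi}
\ddot x_i=-\|\dot x_i\|^2x_i+P_i\Big((K\bx)_i+\kappa^2\sum_ja_{ij}(\delta_i+\delta_j)x_j\Big).
\end{equation}

\subsection{Network model}
Throughout this subsection $d\ge3$. We put
\[
\Lambda=\begin{cases}1&\text{for the all-to-all model with }d\ge4,\\ 2\Delta&\text{otherwise.}\end{cases}
\]
For $e\in\R^d$ let $X_e=(P_ie)_{i\in[N]}$. With $e$ running over an orthonormal basis, define
\[
\cL\Phi=\frac12\sum_e\nabla^2\Phi(X_e,X_e),\qquad G=\frac1N\sum_{i,j}a_{ij}\big((d-3)s_{ij}+s_{ij}^2\big).
\]
The identity in the next lemma is the trace computation of \cite{MTG}. The inequality is the key estimate of this paper.

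\begin{lemma}\label{trace}
At every configuration, $\cL V=-G$ and $\cL F\le\Lambda G$.
\end{lemma}
\begin{proof}
The $i$-th component of $\nabla_{X_e}X_e$ is $-\la e,x_i\ra P_ie$, whose sum over $e$ is zero. Hence $\cL=\frac12\sum_eX_eX_e$, with $X_e$ acting as a derivation. We have
\[
X_es_{ij}=-\la e,x_i+x_j\ra s_{ij},\qquad \sum_eX_e\la e,x_i\ra=d-1 .
\]
Also $\|x_i+x_j\|^2=4-2s_{ij}$ and $\|2x_i+x_j+x_k\|^2=16-4s_{ij}-4s_{ik}-2s_{jk}$. It follows that
\begin{equation}\label{Ls}
\begin{aligned}
\cL s_{ij}&=-(d-3)s_{ij}-s_{ij}^2,\\
\cL(s_{ij}s_{ik})&=s_{ij}s_{ik}\big(4-2(d-3)-2s_{ij}-2s_{ik}-s_{jk}\big).
\end{aligned}
\end{equation}
In particular $\cL V=-G$.

\emph{General networks.} The weights $a_{ii}$ affect neither $F$ nor $G$, so we may increase them until all row sums equal $\Delta$. Fix $i$, and let $\E$ denote the average over independent indices $j,k$ with law $a_{ij}/\Delta$. Put $\alpha_j=s_{ij}$, $y_j=P_ix_j$ and
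\[
c_{jk}=\la y_j,y_k\ra=\alpha_j+\alpha_k-\alpha_j\alpha_k-s_{jk}.
\]
Then $\|f_i\|^2=\Delta^2\E c_{jk}$. Applying \eqref{Ls} and then eliminating $s_{jk}$, we get
\[
\cL c_{jk}=(d-3)(\alpha_j\alpha_k-c_{jk})+c_{jk}^2+(\alpha_j\alpha_k-2\alpha_j-2\alpha_k)c_{jk}+\alpha_j\alpha_k(\alpha_j+\alpha_k-2).
\]
With $m=\E\alpha\in[0,2]$, this gives $\E\cL c_{jk}=(d-3)(m^2-\|\E y\|^2)+R$, where
\[
R=\E c_{jk}^2+\|\E\alpha y\|^2-4\la\E\alpha y,\E y\ra+2m\,\E\alpha^2-2m^2 .
\]
We claim that $R\le2\E\alpha^2$. If $m=0$, both sides vanish. Otherwise let
\[
\sigma^2=\E(\alpha-m)^2,\qquad Y=m(2-m),\qquad v=\E(\alpha-m)y .
\]
Since $\|y_j\|^2=\alpha_j(2-\alpha_j)$, we have $\E\|y\|^2=Y-\sigma^2\ge0$. The Cauchy--Schwarz inequality gives $\E c_{jk}^2\le Y(Y-\sigma^2)$ and $\|v\|^2\le\sigma^2Y$. Using $\E\alpha y=m\E y+v$ and completing the square,
\begin{align*}
\|\E\alpha y\|^2-4\la\E\alpha y,\E y\ra&=-m(4-m)\|\E y\|^2-2(2-m)\la v,\E y\ra+\|v\|^2\\
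&\le\frac{4\|v\|^2}{m(4-m)}\le\frac{4(2-m)}{4-m}\sigma^2\le2\sigma^2 .
\end{align*}
Therefore
\[
R-2\E\alpha^2\le Y(Y-\sigma^2)+2\sigma^2+(2m-2)(m^2+\sigma^2)-2m^2=-m^2(Y-\sigma^2)\le0,
\]
which proves the claim. As $m^2\le2m$, we obtain $\cL\|f_i\|^2\le2\Delta^2\E\big((d-3)\alpha+\alpha^2\big)$. Averaging over $i$ gives $\cL F\le2\Delta G$.

\emph{The all-to-all model.} Now let $\E$ be the uniform average over $i,j,k$. Here $L^2=L$, so $F=V-\E s_{ij}s_{ik}$ by \eqref{VF}. From \eqref{Ls} and the symmetry in $j$ and $k$,
\[
G-\cL F=2(d-3)F+\E s_{ij}s_{ik}(4-s_{ij}-s_{ik}-s_{jk})+2\E s_{ij}^2(1-s_{ik}).
\]
Put $g_i=\frac1N\sum_js_{ij}(x_i+x_j)$ and $h_i=\la x_i,\bar x\ra$. The middle term is $|\bg|^2$. The last term is $2(\bff,\bg)$, because the symmetry of $s_{ij}$ gives
\[
(\bff,\bg)=\E s_{ij}\big(h_j-(1-s_{ij})h_i\big)=\E s_{ij}^2h_i=\E s_{ij}^2(1-s_{ik}).
\]
Hence $G-\cL F=(2d-7)F+|\bff+\bg|^2$, which is nonnegative for $d\ge4$.
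\end{proof}

\begin{theorem}\label{thmstab}
Let $d\ge3$ and $\Lambda\lambda\kappa^2<1$. There is a constant $C$, depending only on $\lambda,\kappa,\Delta,\Lambda$, such that the following hold for all $T$ and $\bx^0$.
\begin{enumerate}
\item[(a)] Every stable control satisfies $V(t)\le C(1+t)^{-1/2}$ on $[0,T]$.
\item[(b)] Every local minimizer of $\cJ$ with a prescribed final state satisfies $\int_0^TV^2\,\dd t\le C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varphi$ be Lipschitz with $\varphi(0)=0$, and with $\varphi(T)=0$ in case (b). We have $\operatorname{tr}P_i=d-1$, $\operatorname{tr}(P_i\dot P_i)=0$ and $\operatorname{tr}\dot P_i^2=2\|\dot x_i\|^2$. Summing \eqref{Q} over the fields $\xi=\varphi X_e$ therefore gives
\[
0\le\int_0^T\Big((d-1)\dot\varphi^2-(d-3)\varphi^2|\dot\bx|^2+\varphi^2\cL U\Big)\dd t-\kappa\varphi(T)^2G(T).
\]
By Lemma \ref{trace}, $\cL U\le-(\lambda^{-1}-\Lambda\kappa^2)G$. Since $s_{ij}\le2$, the Cauchy--Schwarz inequality yields
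\[
G\ge\frac{d-1}{2N}\sum_{i,j}a_{ij}s_{ij}^2\ge\frac{d-1}{2\Delta}V^2 .
\]
We arrive at
\begin{equation}\label{hardy}
\int_0^T\varphi^2V^2\,\dd t\le C_0\int_0^T\dot\varphi^2\,\dd t,\qquad C_0=\frac{2\Delta\lambda}{1-\Lambda\lambda\kappa^2}.
\end{equation}
Part (b) follows from the choice $\varphi(s)=\min\{s,1,T-s\}$ and from $V\le2\Delta$.

In case (a), \eqref{VF} and \eqref{end} give $|\dot V|\le2\sqrt{FU}\le C_1V$ with $C_1=C_1(\lambda,\kappa,\Delta)$. For $t\ge2$ we take $\varphi(s)=\min\{s/(t-1),1\}$ and find
\[
e^{-2C_1}V(t)^2\le\int_{t-1}^tV^2\,\dd s\le\frac{C_0}{t-1}.
\]
For $t\le2$ we use $V\le2\Delta$.
\end{proof}

The next comparison lemma turns smallness into exponential decay with no loss in the rate.

\begin{lemma}\label{comp}
Let $\nu,\beta>0$, $t_0<T$ and $\Phi(r)=r-\beta r^2$. Let $w$ be the maximum of finitely many continuous functions $w_l\ge0$ on $[t_0,T]$, each of class $C^2$ where it is positive. Assume that $w\le1/(4\beta)$. Assume also that whenever $w_l(t)=\max_{[t,T]}w>0$, we have
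\[
\ddot w_l(t)\ge\nu^2\Phi(w_l(t)),\qquad\text{and in addition }\ \dot w_l(t)\le0\ \text{ if }t=T .
\]
Then $w(t)\le\beta^{-1}e^{-\nu(t-t_0)}$ on $[t_0,T]$.
\end{lemma}
\begin{proof}
The function $\Phi$ is strictly increasing on $[0,1/(2\beta)]$. Put
\[
z(t)=\frac{\cosh\nu(T-t)}{2\beta\cosh\nu(T-t_0)},\qquad B=\Phi(z).
\]
Then $B$ is positive and nonincreasing, $B(t_0)=1/(4\beta)$, $\dot B(T)=0$, and
\[
\ddot B\le\nu^2(z-2\beta z^2)=\nu^2(B-\beta z^2)\le\nu^2\Phi(B).
\]
Suppose that the maximum of $w_l(t)-B(t)$ over all $l$ and $t$ is positive, and let $(l,t)$ attain it. Then $t>t_0$, and $w_l(t)=\max_{[t,T]}w$ because $B$ is nonincreasing. If $t=T$, the derivative of $w_l-B$ is nonnegative by maximality and nonpositive by assumption. So in all cases $\dot w_l=\dot B$ and $\ddot w_l\le\ddot B$ at $t$. This gives $\Phi(w_l(t))\le\Phi(B(t))$, a contradiction. Hence $w\le B\le z\le\beta^{-1}e^{-\nu(t-t_0)}$.
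\end{proof}

\begin{theorem}\label{thmnet}
Let $d\ge3$ and $\Lambda\lambda\kappa^2<1$, and put $\nu=\sqrt{\kappa^2\mu^2+\mu/\lambda}$. There is a constant $C$, depending only on $\lambda$, $\kappa$ and the network, such that for all $T$ and $\bx^0$ every stable control satisfies
\[
\max_{i,j}\|x_i(t)-x_j(t)\|\le Ce^{-\nu t}\qquad(0\le t\le T).
\]
\end{theorem}
\begin{proof}
Put $y_i=x_i-\bar x$ and $w=|\by|$, so that $\|x_i-x_j\|\le2\sqrt N\,w$. The quantities $s_{ij}$, $\delta_i$ and $\la x_i,(K\bx)_i\ra=-\sum_jK_{ij}s_{ij}$ are $O(w^2)$. By \eqref{end}, so is $\|\dot x_i\|^2$. Thus \eqref{ELi} gives $\ddot\by=K\by+O(w^2)$. As $\by$ has mean zero, wherever $w>0$ we have
\[
w\ddot w\ge(\by,\ddot\by)\ge\nu^2w^2-Cw^3 .
\]
At time $T$ we have $w\dot w=\kappa(\by,\bff)\le-\kappa\mu w^2+Cw^3$. Hence, for a sufficiently large $\beta$, Lemma \ref{comp} applies on any interval $[t_0,T]$ on which $w\le1/(4\beta)$. Since $\mu w^2\le V$, Theorem \ref{thmstab}(a) provides such a $t_0$ depending only on $\lambda$, $\kappa$ and the network. For $t\le t_0$ the estimate is trivial.
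\end{proof}

\subsection{All-to-all model}
We now remove the dependence of the constant on $N$. Smallness of $V$ does not suffice, since a few particles might keep circling the sphere. To exclude this we vary one particle at a time.

In the all-to-all model $\mu=1$ and $\nu^2=\kappa^2+1/\lambda$. Writing $h_i=\la x_i,\bar x\ra$, we have
\begin{equation}\label{alltoall}
f_i=\bar x-h_ix_i,\qquad F\le V=1-\|\bar x\|^2,\qquad (\xi,H\xi)=\frac1N\sum_ih_i\|\xi_i\|^2-\|\bar\xi\|^2 .
\end{equation}
In particular $|\dot\bx|\le\nu\sqrt V$ by \eqref{end}. Equation \eqref{ELi} becomes
\begin{equation}\label{ELall}
\ddot x_i=-\|\dot x_i\|^2x_i-P_ib_i,\qquad b_i=(\lambda^{-1}+\kappa^2h_i)\bar x-\kappa^2\bar f .
\end{equation}
Suppose that $\xi_i=\zeta$ and $\xi_j=0$ for $j\ne i$. The derivatives of $\bar x$ and $\bar f$ in the direction $\xi$ are $O(\|\zeta\|/N)$. Differentiating $-P_ib_i$ in this direction and pairing with $\zeta$, we obtain
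\begin{equation}\label{Qone}
\begin{aligned}
NQ(\xi)={}&\int_0^T\Big(\|\dot\zeta\|^2+\big(\la x_i,b_i\ra-\|\dot x_i\|^2+O(N^{-1})\big)\|\zeta\|^2-\kappa^2\la\bar x,\zeta\ra^2\Big)\dd t\\
&+\kappa\big(h_i(T)-N^{-1}\big)\|\zeta(T)\|^2 ,
\end{aligned}
\end{equation}
where the implied constant depends only on $\lambda$ and $\kappa$. These formulas hold for all $d\ge2$. The next lemma treats the limiting problem of one particle facing a consensus at $p$.

\begin{lemma}\label{liouville}
Let $\lambda\kappa^2<1$, $p\in\bbs^2$ and $\tau\in[0,\infty]$. Let $z:\R\to\bbs^2$ solve
\[
D_t\dot z=-(\lambda^{-1}+\kappa^2h)(p-hz),\qquad h=\la z,p\ra,
\]
with $\dot z=\kappa(p-hz)$ at time $\tau$ if $\tau<\infty$. Assume that
\[
q(\zeta):=\int\Big(\|\dot\zeta\|^2+\big((\lambda^{-1}+\kappa^2h)h-\|\dot z\|^2\big)\|\zeta\|^2-\kappa^2\la p,\zeta\ra^2\Big)\dd t\ge0
\]
for all smooth tangent fields $\zeta$ with compact support in $(-\infty,\tau)$. Then $z\equiv p$.
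\end{lemma}
\begin{proof}
Put $W(h)=\frac2\lambda(1-h)+\kappa^2(1-h^2)$. This function is concave, $W'<0$ on $[-1,1]$, and $W(1)=0$. The curve $z$ is an extremal of $\int(\|\dot z\|^2+W(h))\dd t$, and $q$ is half the second variation. By Jacobi's necessary condition, no nonzero Jacobi field vanishes twice in $(-\infty,\tau)$. By symmetry, $\dot z$ and $Z=p\times z$ are Jacobi fields, and $E=\|\dot z\|^2-W(h)$ and $\ell=\la Z,\dot z\ra$ are constant.

\emph{Case $\ell\ne0$.} Put $\Psi(h)=(1-h^2)(E+W(h))$. Then $\dot h^2=\Psi(h)-\ell^2$ and $\ddot h=\Psi'(h)/2$. The function $\log\Psi$ is strictly concave on the subinterval of $(-1,1)$ where $\Psi>0$. So $h$ is either constant or oscillates periodically between two simple roots of $\Psi=\ell^2$.

If $h$ oscillates, put $\omega=\ell/(1-(\max h)^2)$. The Jacobi field $\dot z-\omega Z$ vanishes at every maximum of $h$. It is nonzero because its component along $p$ is $\dot h$, and this is a contradiction. If $h$ is constant, then $z$ rotates about $p$ with a constant angular velocity $\omega$. Changing the height to $h+\varepsilon\varphi$ while keeping the longitude gives
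\[
q=\int\Big(\frac{\dot\varphi^2}{1-h^2}-(\omega^2+\kappa^2)\varphi^2\Big)\dd t,
\]
which is negative for a slowly varying $\varphi$.

\emph{Case $\ell=0$.} Now $z$ moves on a great circle through $p$, and its angle $\theta$ from $p$ satisfies $\dot\theta^2=E+W(\cos\theta)$. The solution $z\equiv-p$ is excluded, since for it $q(\zeta)=\int(\|\dot\zeta\|^2-(\lambda^{-1}-\kappa^2)\|\zeta\|^2)\dd t$. Any other solution with $E\ne0$ is periodic and passes through $-p$. Then $Z$ is nonzero and vanishes periodically, which is impossible.

Thus $E=0$. If $z\not\equiv p$, then $z$ is a homoclinic loop. It never equals $p$, tends to $p$ exponentially as $t\to\pm\infty$, and crosses $-p$ at some time $t_1$ with nonzero speed. If $\tau<\infty$, the boundary condition gives $E=-\frac2\lambda(1-h(\tau))<0$, a contradiction. If $\tau=\infty$, then $q\ge0$ on all $H^1(\R)$ tangent fields, and integration by parts gives $q(Z\mathbf 1_{\{t>t_1\}})=0$. So $Z\mathbf 1_{\{t>t_1\}}$ minimizes $q$, solves the Jacobi equation, and is of class $C^1$. This contradicts $\dot Z(t_1)\ne0$.
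\end{proof}

\begin{theorem}\label{thmall}
Consider the all-to-all model with $d\ge4$ and $\lambda\kappa^2<1$, or with $d=3$ and $\lambda\kappa^2<1/2$. Then \eqref{main} holds for all $N$, $T$, $\bx^0$ and all stable controls, with a constant $C$ depending only on $\lambda$ and $\kappa$.
\end{theorem}
\begin{proof}
We have $|\dot V|\le2\sqrt F\,|\dot\bx|\le2\nu V$ and $2V\le\max_{i,j}\|x_i-x_j\|^2$, which gives the lower bound. For the upper bound we may assume $T\ge1$. All constants below depend only on $\lambda$ and $\kappa$.

\emph{Step 1: the speeds are bounded.} Let $E_1,\dots,E_{d-1}$ be a parallel orthonormal frame along $x_i$, and let $\varphi$ vanish at $0$ and $T$. For $\zeta=\varphi E_l$ we have $\|\dot\zeta\|^2=\dot\varphi^2+\varphi^2\la\dot x_i,E_l\ra^2$. Summing \eqref{Qone} over $l$ gives
\[
(d-2)\int_0^T\varphi^2\|\dot x_i\|^2\dd t\le(d-1)\int_0^T(\dot\varphi^2+C\varphi^2)\dd t .
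\]
As $(d-1)/(d-2)\le2$, every unit subinterval of $[0,T]$ contains a time at which $\|\dot x_i\|\le C$. Since $\|D_t\dot x_i\|\le\|b_i\|\le C$, it follows that $\|\dot x_i\|+\|\ddot x_i\|\le C$ on $[0,T]$.

\emph{Step 2: every particle joins the swarm.} We claim that for each $\eta>0$ there is $t_0=t_0(\eta,\lambda,\kappa)$ such that $\max_i\|x_i-\bar x\|\le\eta$ for $t_0\le t\le T$. Otherwise there is a sequence of stable controls, with parameters $N_k,d_k,T_k$, and there are times $t_k\to\infty$ and indices $i=i_k$ with $\|x_i(t_k)-\bar x(t_k)\|>\eta$. By Theorem \ref{thmstab}(a), $V\to0$ uniformly on $[t_k/2,T_k]$. As $\eta^2\le N_kV(t_k)$, we have $N_k\to\infty$.

After an orthogonal transformation, $\bar x(t_k)$, $x_i(t_k)$ and $\dot x_i(t_k)$ lie in $\R^3\times\{0\}$. By Step 1 they converge along a subsequence, say to $p\in\bbs^2$, $z_0$ and $z_1$. We may also assume that $T_k-t_k\to\tau\in[0,\infty]$. Since $\|\dot{\bar x}\|\le\nu\sqrt V$ and $\|\bar f\|\le\sqrt V$, we have $\bar x\to p$ and $\bar f\to0$ uniformly at bounded time distance from $t_k$.

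Let $z$ solve the equation of Lemma \ref{liouville} with $z(0)=z_0$ and $\dot z(0)=z_1$. We apply Gronwall's lemma to \eqref{ELall}, whose Lipschitz constants do not depend on the dimension. It shows that $x_i(t_k+\cdot)-z\to0$ in $C^1$, uniformly on bounded parts of the domain. In particular the boundary condition in \eqref{end} passes to the limit if $\tau<\infty$. For a field $\zeta$ as in Lemma \ref{liouville}, we insert $P_i\zeta(\cdot-t_k)$ in \eqref{Qone} and obtain $q(\zeta)\ge0$ in the limit. Hence $z\equiv p$, which contradicts $\|z_0-p\|\ge\eta$.

\emph{Step 3: the rate.} Put $w_{ij}=\|x_i-x_j\|$ and $w=\max_{i,j}w_{ij}$. Suppose that
\[
w_{ij}(t)=\max_{[t,T]}w=:D\in(0,1].
\]
We first show that $\|\dot x_l(t)\|\le C\sqrt D$ for all $l$. If $t+\sqrt D\le T$, Taylor's formula on $[t,t+\sqrt D]$ and Step 1 give $\|\dot x_l(t)-\dot{\bar x}(t)\|\le C\sqrt D$, while $\|\dot{\bar x}(t)\|\le\nu D$. If $t+\sqrt D>T$, we use $\|\dot x_l(T)\|=\kappa\|f_l(T)\|\le\kappa D$ and Step 1.

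At time $t$ we have $0\le1-h_l\le D^2/2$. Hence $f_l=\bar x-x_l+O(D^2)$, $\bar f=O(D^2)$ and $P_lb_l=\nu^2(\bar x-x_l)+O(D^2)$. By \eqref{ELall},
\[
D\ddot w_{ij}\ge\la x_i-x_j,\ddot x_i-\ddot x_j\ra=\nu^2D^2-\tfrac12\big(\|\dot x_i\|^2+\|\dot x_j\|^2\big)D^2+O(D^3)\ge\nu^2D^2-CD^3 .
\]
If $t=T$, then also $\dot w_{ij}=-\frac\kappa2(h_i+h_j)D\le0$. Choose $\beta\ge\max\{1,C/\nu^2\}$, and take $t_0$ from Step 2 with $\eta=1/(8\beta)$. Lemma \ref{comp} gives the upper bound for $t>t_0$, and for $t\le t_0$ it is trivial.
\end{proof}

\subsection{Models with arbitrary parameters}
We now allow all $d\ge2$ and $\lambda,\kappa>0$. We call the network \emph{synchronizing} in dimension $d$ if $\nabla V=0$ and $\nabla^2V\ge0$ together imply $V=0$.

Every connected network is synchronizing for $d\ge3$, because $\cL V=-G$; this is the result of \cite{MTG}. It is well known that the all-to-all network is synchronizing for $d=2$ as well. Indeed, at a non-consensus critical point either $\bar x=0$ or some $h_i$ is negative, and in both cases \eqref{alltoall} provides a negative direction. A cycle with equal weights and $N\ge5$ is not synchronizing for $d=2$, as the regular $N$-gon shows.

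\begin{theorem}\label{thmend}
Let $d\ge2$ and $\lambda,\kappa>0$.
\begin{enumerate}
\item[(a)] If the network is synchronizing in dimension $d$, there is a constant $C$ such that $V(\bx(T))\le C/T$ for all $T$, $\bx^0$ and all stable controls.
\item[(b)] For the all-to-all model, $C$ can be chosen to depend only on $\lambda$ and $\kappa$.
\item[(c)] If the network is not synchronizing in dimension $d$, there is an equilibrium $\bx^0$ with $V(\bx^0)>0$ for which $\bu=0$ is a local minimizer of $\cJ$ for every $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first vary the speed at which the trajectory is traversed. Since \eqref{EL} is autonomous, $\dot\bx$ is a Jacobi field. For $\varphi(0)=0$, integration by parts thus gives
\[
Q(\varphi\dot\bx)=\int_0^T\dot\varphi^2|\dot\bx|^2\dd t+\varphi(T)^2\big[(\dot\bx,D_t\dot\bx)+\kappa(\dot\bx,H\dot\bx)\big]_{t=T}.
\]
By \eqref{EL} and \eqref{end}, the terms containing $H$ cancel, and the bracket equals $-\kappa F(T)/\lambda$. Taking $\varphi=t/T$, we find
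\begin{equation}\label{FT}
F(T)\le\frac{\lambda\max U}{\kappa T}.
\end{equation}
For (a) and (b) it therefore suffices to find $c,T_0>0$ such that $F(T)\ge cV(T)$ whenever $T\ge T_0$. If there are none, there is a sequence of stable controls with
\begin{equation}\label{bad}
T_k\to\infty,\qquad F(T_k)<V(T_k)/k .
\end{equation}
We shift time so that $T_k$ becomes $0$. By \eqref{EL}, \eqref{end}, the identity $D_t\bff=-H\dot\bx$ and Gronwall's lemma,
\begin{equation}\label{slow}
|\bff|+|\dot\bx|\to0\quad\text{uniformly on bounded subsets of }(-\infty,0].
\end{equation}
In case (b) this uses the bound $\|H\|\le2$, which follows from \eqref{alltoall}. We will find $\sigma>0$ such that
\begin{equation}\label{qsigma}
\begin{aligned}
q_\sigma(\varphi):={}&\int_{-\infty}^0\big(\dot\varphi^2+(\kappa^2\sigma^2-\sigma/\lambda)\varphi^2\big)\dd t-\kappa\sigma\varphi(0)^2\\
={}&\int_{-\infty}^0\big((\dot\varphi-\kappa\sigma\varphi)^2-\sigma\varphi^2/\lambda\big)\dd t\ \ge0
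\end{aligned}
\end{equation}
for all smooth $\varphi$ on $(-\infty,0]$ with bounded support. This is absurd, because \eqref{qsigma} fails for truncations of $e^{\kappa\sigma t}$. We pass to subsequences freely.

(a) The final states converge to a critical point $\bx^*$ of $V$. By \eqref{VF} we have $F\ge\mu V-NV^2$, so \eqref{bad} forces $V(\bx^*)>0$. Hence $H(\bx^*)$ has a unit eigenvector $\zeta$ with eigenvalue $-\sigma<0$. At any critical point of $V$,
\begin{equation}\label{HU}
\nabla U=0,\qquad \tfrac12\nabla^2U=\lambda^{-1}H+\kappa^2H^2 .
\end{equation}
For $\xi_i=\varphi P_i\zeta_i$, \eqref{slow} and \eqref{HU} give $Q(\xi)\to q_\sigma(\varphi)$. This proves \eqref{qsigma}.

(b) Now $N$ and $d$ depend on $k$. Suppose first that $N$ is constant. By uniqueness for \eqref{ELall}, the trajectory stays in the linear span of its final positions. Restricting to a subspace of dimension $\min\{d,N\}$ that contains this span preserves \eqref{EL}--\eqref{Q}, and the argument of (a) applies. So we may assume that $N\to\infty$ and $r_k:=\|\bar x(0)\|\to r$. By \eqref{slow}, $\bar x-\bar x(0)\to0$ and $\bar f\to0$ on bounded intervals.

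Let $r>0$ and $p_k=\bar x(0)/r_k$. If $1+\la x_i,p_k\ra\ge c'$ for all $i$ at time $0$, then
\[
F=\frac{r_k^2}N\sum_i\big(1-\la x_i,p_k\ra^2\big)\ge c'r_k^2(1-r_k)\ge\tfrac12c'r_k^2V .
\]
So \eqref{bad} yields indices $i=i_k$ with $x_i(0)+p_k\to0$, and then $\dot x_i(0)=\kappa f_i(0)\to0$. The constant path $-p_k$ solves the equation \eqref{ELall} for $x_i$ up to an error that tends to zero. By Gronwall's lemma, $x_i+p_k\to0$ in $C^1$ on bounded intervals. In \eqref{Qone} take $\zeta=\varphi P_ie$, with a unit vector $e\perp p_k$. Then $NQ(\xi)\to q_r(\varphi)$, which gives \eqref{qsigma} with $\sigma=r$.

Let $r=0$. The matrix $M=\frac1N\sum_iP_i$ satisfies $0\le M\le I$ and $\operatorname{tr}M=d-1$. So $M(0)$ has a unit eigenvector $e$ with eigenvalue $\sigma_k\to\sigma\in[\frac12,1]$. On bounded intervals, \eqref{slow} gives $M-M(0)\to0$ in operator norm and $|\frac{\dd}{\dd t}X_e|\to0$. We have
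\[
U=\lambda^{-1}+\la\bar x,(\kappa^2M-\lambda^{-1}I)\bar x\ra .
\]
Along the geodesic with initial velocity $X_e$, the first two derivatives of $\bar x$ and $M$ are bounded by absolute constants, and the initial derivative of $\bar x$ is $Me$. As $\bar x\to0$, it follows that
\[
|X_e|^2\to\sigma,\qquad(X_e,HX_e)\to-\sigma^2,\qquad\tfrac12\nabla^2U(X_e,X_e)\to\kappa^2\sigma^3-\sigma^2/\lambda .
\]
Hence $Q(\varphi X_e)\to\sigma q_\sigma(\varphi)$, and \eqref{qsigma} follows again.

(c) Take $\bx^0$ with $V>0$, $\nabla V=0$ and $H\ge0$. By \eqref{HU}, the constant path is critical for $\cA$, and $Q(\xi)\ge\int_0^T|\dot\xi|^2\dd t$. So it is a local minimizer of $\cA$, and $\bu=0$ is a local minimizer of $\cJ$.
\end{proof}

\section{Algorithms and examples}\label{sec:3}
In this section we show that gradient descent finds stable controls. We then give the two examples announced in the introduction.

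\subsection{Gradient descent}
We give $\cU$ the norm $\|\bu\|_\cU^2=\int_0^T|\bu|^2\dd t$ and consider the iteration
\begin{equation}\label{gd}
\bu^{k+1}=S(\bu^k),\qquad S(\bu):=\bu-\alpha\nabla\cJ(\bu).
\end{equation}
This is Algorithm 1 of \cite{HP}, with a constant step in place of the Barzilai--Borwein step and without time discretization. The proof below adapts the finite dimensional arguments of \cite{AMA,LSJR} to $\cU$.

\begin{theorem}\label{thmgd}
Fix the problem \eqref{model}--\eqref{cost} and a number $\rho>0$. There is $\alpha_0>0$ such that the following holds for each $\alpha\in(0,\alpha_0)$. If $\|\bu^0\|_\cU\le\rho$, then \eqref{gd} converges in $\cU$ to a critical point of $\cJ$. For any nondegenerate Gaussian measure on $\cU$, the limit is stable for almost every such $\bu^0$. In particular, under the assumptions of Theorem \ref{thmall}, the limit satisfies \eqref{main} for almost every such $\bu^0$.
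\end{theorem}
\begin{proof}
The right-hand side of \eqref{model} is polynomial in $\bx$ and affine in $\bu$, and solutions stay on the sphere. Its Jacobian $A(t)$ with respect to $\bx$ satisfies $\|A(t)\|\le C(1+|\bu(t)|)$. The analytic implicit function theorem, applied to the integral form of \eqref{model}, shows that $\cJ$ is real analytic on $\cU$. By Gronwall's lemma, its first two derivatives are bounded on bounded sets. The gradient is
\[
\nabla\cJ(\bu)=2\lambda\bu+\mathcal R(\bu),\qquad\mathcal R(\bu)_i=P_ip_i,\qquad-\dot{\mathbf p}=A^\top\mathbf p+2L\bx,\quad\mathbf p(T)=0 .
\]
The map $\mathcal R$ sends bounded sets to bounded subsets of $H^1$, so it is compact, and so are its derivatives. Thus $\nabla^2\cJ(\bu)$ is $2\lambda I$ plus a compact operator.

\emph{Convergence.} The set $\{\cJ\le2\Delta T+\lambda\rho^2\}$ contains $\bu^0$ and lies in a centered ball of some radius $\rho'$. Let $1/\alpha_0$ bound $\|\nabla\cJ\|$ and $\|\nabla^2\cJ\|$ on the ball of radius $\rho'+1$. By Taylor's formula and induction,
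\begin{equation}\label{descent}
\cJ(\bu^{k+1})\le\cJ(\bu^k)-\tfrac\alpha2\|\nabla\cJ(\bu^k)\|_\cU^2 ,
\end{equation}
and each $DS(\bu^k)$ is invertible. Hence $\nabla\cJ(\bu^k)\to0$. By compactness of $\mathcal R$, a subsequence converges to a critical point $\bu^*$.

The \L ojasiewicz--Simon inequality \cite{FM} applies to an analytic function on a Hilbert space whose Hessian at a critical point is Fredholm. It gives $\theta\in(0,\frac12]$ such that
\[
|\cJ(\bu)-\cJ(\bu^*)|^{1-\theta}\le C\|\nabla\cJ(\bu)\|_\cU
\]
near $\bu^*$. Put $\varepsilon_k=\cJ(\bu^k)-\cJ(\bu^*)\ge0$. As long as $\bu^k$ is in this neighbourhood, \eqref{descent} and the concavity of $s\mapsto s^\theta$ give $\|\bu^{k+1}-\bu^k\|_\cU\le C(\varepsilon_k^\theta-\varepsilon_{k+1}^\theta)$. Summing from a late term of the subsequence, we see that the iterates stay in the neighbourhood and converge to $\bu^*$.

\emph{Stability of the limit.} Let $\bu^*$ be a critical point with $\|\bu^*\|_\cU\le\rho'$ that is not stable. Let $\Pi\ne0$ be the orthogonal projection onto the finite dimensional negative spectral subspace of $\nabla^2\cJ(\bu^*)$. For some $\gamma>0$ we have $DS(\bu^*)\ge1+\gamma$ on the range of $\Pi$, while $0\le DS(\bu^*)\le1$ on its kernel. Choose a closed ball $B$ around $\bu^*$ on which $\|DS-DS(\bu^*)\|\le\gamma/8$, and put
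\[
\mathcal C=\{\bv:\|\Pi\bv\|_\cU>\|\bv-\Pi\bv\|_\cU\}.
\]
If two points of $B$ differ by $\bv\in\mathcal C$, then their images under $S$ differ by a vector $\bv'$ with
\[
\|\Pi\bv'\|_\cU\ge(1+3\gamma/4)\|\Pi\bv\|_\cU,\qquad\|\bv'-\Pi\bv'\|_\cU\le(1+\gamma/4)\|\Pi\bv\|_\cU .
\]
So the difference stays in $\mathcal C$ and grows geometrically. Hence the closed set $\mathcal W$ of points whose orbits remain in $B$ contains no two points with difference in $\mathcal C$.

The interiors of countably many such balls cover all the critical points under consideration. By separability, it therefore suffices to prove the following: each $\bu^0\in S^{-k}(\mathcal W)$ with $\|\bu^0\|_\cU\le\rho$ has a neighbourhood $O$ such that $O\cap S^{-k}(\mathcal W)$ is a null set.

The Cameron--Martin space is dense and $DS^k(\bu^0)$ is invertible. So this space contains a vector $\bv$ with $DS^k(\bu^0)\bv\in\mathcal C$. On a small ball $O$ around $\bu^0$, the vectors $DS^k(\bu)\bv$ lie in a fixed ball contained in $\mathcal C$. Hence every line parallel to $\bv$ meets $O\cap S^{-k}(\mathcal W)$ at most once, and the translates of this set by $s\bv$, $s\in\R$, are pairwise disjoint. If the set had positive measure, then by the Cameron--Martin theorem so would each of these uncountably many translates. This is impossible.
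\end{proof}

\subsection{Examples}
The first example shows that the controls covered by Theorem \ref{thmall} need not be globally optimal.

\begin{proposition}\label{nonglobal}
Consider the all-to-all model with $d=3$, $N\ge3$ and $T>\frac\pi2\sqrt\lambda$. For all sufficiently small $\kappa>0$ there are initial data for which $\cJ$ has a local minimizer that is not global.
\end{proposition}
\begin{proof}
Consider regular rings
\[
x_i=\big(\cos\psi\cos\tfrac{2\pi i}N,\ \cos\psi\sin\tfrac{2\pi i}N,\ \sin\psi\big),
\]
and first let $\kappa=0$. Then \eqref{EL} reduces to the pendulum equation $\ddot\psi=-\lambda^{-1}\sin\psi\cos\psi$, whose quarter periods fill the interval $(\frac\pi2\sqrt\lambda,\infty)$. So there is a solution with $\psi(0)=0$, $\dot\psi(T)=0$ and $0<\psi<\pi/2$ on $(0,T]$. The corresponding path is critical for $\cA$. By \eqref{alltoall},
\[
Q(\xi)=\int_0^T\big(|\dot\xi|^2-\omega|\xi|^2\big)\dd t+\frac1\lambda\int_0^T\big(|\xi|^2-\|\bar\xi\|^2\big)\dd t,\qquad\omega=\dot\psi^2+\lambda^{-1}\cos^2\psi .
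\]
The function $z=\sin\psi$ is positive on $(0,T]$ and solves $\ddot z+\omega z=0$ with $z(0)=\dot z(T)=0$. It is thus the ground state for these boundary conditions, and the first integral is nonnegative. The second integral is nonnegative, and it vanishes only if all $\xi_i$ are equal. This forces $\xi=0$, since the $x_i$ span $\R^3$ for $t>0$. So $Q$ is positive definite. It is coercive, being a compact perturbation of $\int_0^T|\dot\xi|^2\dd t$.

By the implicit function theorem, this path continues to a locally unique critical point of $\cA$ for small $\kappa>0$ and for an initial ring at a small negative latitude. The continued path is a local minimizer. By uniqueness it has the dihedral symmetry of the data, so it consists of regular rings. It crosses the equator at some time $t_1\in(0,T)$, and its speed there is nonzero because the equatorial ring is an equilibrium of \eqref{EL}. Reflect the part after $t_1$ in the equatorial plane. The new path has the same cost and a corner, so by Lemma \ref{opt} this cost is not the minimum.
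\end{proof}

The second example shows that neither value of $\Lambda$ can be lowered in Theorem \ref{thmstab}(b), the value $2\Delta$ being understood over the class of all networks. In particular, for the all-to-all model with $d\ge4$ and any $N$, a bound on $\int_0^TV^2\dd t$ independent of $T$ holds for all local minimizers with prescribed final state if and only if $\lambda\kappa^2<1$.

\begin{proposition}\label{sharp}
Consider either the all-to-all model with $\lambda\kappa^2\ge1$, or two particles with $a_{12}=\Delta$ and $2\Delta\lambda\kappa^2\ge1$. Let $x_1^0=-e$ and $x_2^0=\dots=x_N^0=e$ for a unit vector $e$. For every $T$, the control $\bu=0$ is a local minimizer of $\cJ$ among the controls with $\bx(T)=\bx^0$, and $V$ is a positive constant along its trajectory.
\end{proposition}
\begin{proof}
The configuration $\bx^0$ is a critical point of $V$, and all its tangent spaces equal $e^\perp$. In the all-to-all model, $(H\xi)_i=h_i\xi_i-\bar\xi$ with $-h_1=h_2=\dots=h_N=1-2/N$. The fields with $\xi_1=0$ and $\bar\xi=0$ have eigenvalue $1-2/N$. On the fields with $\xi_2=\dots=\xi_N$, the operator acts by
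\[
(\xi_1,\xi_2)\mapsto-\Big(\frac{N-1}N(\xi_1+\xi_2),\ \frac1N(\xi_1+\xi_2)\Big),
\]
with eigenvalues $0$ and $-1$. For two particles with $a_{12}=\Delta$, scaling shows that the eigenvalues are $0$ and $-2\Delta$. In both cases the assumption gives $\lambda^{-1}H+\kappa^2H^2\ge0$. By \eqref{HU}, the constant path is critical, and $Q(\xi)\ge\int_0^T|\dot\xi|^2\dd t$ whenever $\xi(0)=\xi(T)=0$. It is therefore a local minimizer of $\cA$ with fixed endpoints, which completes the proof.
\end{proof}

\end{document}
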